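# Optimal Gradient-Free Variance Reduction for Nonconvex Linear Models, and a Barrier for Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free proximal stochastic methods minimize an average of $n$ black-box nonconvex losses plus a convex regularizer on $\mathbb R^d$. Their standard test problem is a linear model. For general losses, the variance-reduced rate $O(n+\sqrt n\,\epsilon^{-2})$ is optimal even when gradients are available, but the known hard instances are not linear models. We prove that the query complexity of finding an $\epsilon$-stationary point of a regularized linear model is

$$\tilde\Theta\Big(n+\min\big\{\sqrt n\,\epsilon^{-2},\ n^{3/4}\min\{n,d\}^{1/4}\epsilon^{-1}\big\}\Big)$$

whenever $n$ and $d$ are at least polylogarithmic. The upper bound uses only function values and reduces variance across interpolation scales. The lower bound holds for all randomized algorithms, even with derivatives of every order.

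Our optimal method solves global subproblems, and we prove that ordinary proximal steps cannot replace them. Any algorithm that accesses the regularizer through polynomially many proximal calls needs $\tilde\Omega(n+\sqrt n\,\epsilon^{-2})$ queries. Finally, when the initial sublevel set is bounded, as with the elastic net, we give a polynomial-time proximal method whose query count grows as $\epsilon^{-1}$, up to logarithms.

## 1 Introduction

Zeroth-order methods are used when a loss can be evaluated but not differentiated. Huang, Gu, Huo, Chen and Huang (2019) introduced variance reduction into such methods for the composite problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth and $\psi$ is convex. Their ZO-ProxSVRG and ZO-ProxSAGA make the squared gradient mapping decay as $O(1/T)$ in $T$ iterations. Their first application is black-box classification, in which

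$$f_i(x)=\phi_i(a_i^\top x).\tag{2}$$

Here $a_i$ is a feature vector and $\phi_i$ is an unknown nonconvex loss. We call (1) with (2) a *linear model*.

Later work improved the rates and proved them optimal for general components. Two questions remain for linear models. How many queries does the problem require? Can a proximal stochastic method attain that number? We answer both, up to logarithmic factors.

Throughout, $\Delta$ bounds the initial gap and $\epsilon$ bounds the *norm* of the gradient mapping. We write

$$K=L\Delta/\epsilon^2,\qquad r=\min\{n,d\}.$$

**Table 1.** Component queries needed for an $\epsilon$-accurate point. $R$ bounds the radius of the initial sublevel set. Our bounds assume known features; Corollary 1 treats unknown features.

| Method or bound | Setting | Queries |
|---|---|---|
| Huang et al. (2019) | general, values | $O(nd+d^2n^{2/3}K)$ |
| Ji et al. (2019) | general, values | $O(nd+d\sqrt nK)$ |
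| Wang et al. (2019); Peng et al. (2026) | general, gradients | $\Theta(n+\sqrt nK)$ |
| ZO-MLGlobal (Theorem 1) | linear model, values | $\tilde O(n+n^{3/4}r^{1/4}\sqrt K)$ |
| ZO-MLProx (Theorem 2) | linear model, values | $\tilde O(n+\sqrt{nr}\,LR/\epsilon)$ |
| All algorithms (Theorem 3) | linear model | $\tilde\Omega(n+\min\{\sqrt nK,n^{3/4}r^{1/4}\sqrt K\})$ |
| Polynomially many proximal calls (Theorem 4) | linear model | $\tilde\Omega(n+\sqrt nK)$ |

### Main Contributions

- We determine the randomized query complexity of linear models jointly in $n$, $d$ and $\epsilon$. Recursive variance reduction is optimal up to $K=\sqrt{nr}$. Beyond that point, a multilevel method is faster and is optimal.
- We prove an unconditional separation between unrestricted algorithms and proximal methods. With polynomially many proximal calls, linear models are as hard as general finite sums, already in polylogarithmic dimension.
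- We give an efficient proximal method for bounded sublevel sets. It covers the classification problem of Huang et al. and makes all its queries in one nonadaptive batch when the features are known.

## 2 Related Works

Ghadimi, Lan and Zhang (2016) gave a zeroth-order proximal method for (1), which Huang et al. (2019) accelerated with SVRG and SAGA. The recursive estimator SPIDER (Fang et al. 2018) has a proximal version (Wang et al. 2019) and a zeroth-order version (Ji et al. 2019). Zhang and Tang (2026) reduce the variance of two-point estimators incrementally. All these nonconvex guarantees grow at least as $\epsilon^{-2}$.

That exponent is necessary for general functions (Carmon et al. 2020), even in dimension six (Ou, Paudice and Wang 2026). Xia and Yuan (2026) prove that function values cost a further factor $d$ in high dimension. The closest lower bound is that of Peng, Tang and Jia (2026), who prove $\Omega(n+\sqrt nK)$ for individually smooth components. None of these constructions has the form (2), which is the simplest case of partial separability (Griewank and Toint 1982).

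Our algorithms combine multilevel Monte Carlo (Heinrich 2001; Giles 2008) with accumulated penalties, as in variational principles (Ekeland 1974; Borwein and Preiss 1987) and recursive regularization (Allen-Zhu 2018). Grid methods with $\epsilon^{-1}$ rates are known in the plane (Hollender and Zampetakis 2025).

Our lower bounds use three earlier ideas:

- hidden descent paths with gates (Vavasis 1993; Carmon et al. 2020), used recursively by Ou et al.;
- weakly biased sign tables, as in Peng et al.;
- coset coding (Ozarow and Wyner 1984).

The new parts are a landscape built from a tree of secret addresses, and its realization as a linear model with the sharp smoothness constant.

## 3 Zeroth-Order Variance Reduction Revisited

Fix $\eta=1/(2L)$. The proximal operator and the gradient mapping are

$$\mathrm{Prox}_{\eta\psi}(x)=\arg\min_y\Big\{\psi(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad g_\eta(x)=\frac{x-\mathrm{Prox}_{\eta\psi}(x-\eta\nabla f(x))}{\eta}.$$

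Prox-SpiderBoost (Wang et al. 2019) returns $x$ with $\mathbb E\|g_\eta(x)\|\le\epsilon$ using $O(n+\sqrt nK)$ component gradients and $O(K)$ proximal steps. For a linear model with $\|a_i\|=1$, two values give the estimate

$$\hat\nabla f_i(x)=\frac{f_i(x+\mu a_i)-f_i(x)}{\mu}\,a_i,$$

whose error is at most $L\mu/2$. For fixed random choices, the output of the method is Lipschitz in these errors, with a constant depending only on $n$, $L$ and $K$. A small enough $\mu$ and Markov's inequality therefore give success probability $2/3$ with

$$O(n+\sqrt nK)\ \text{ function values and }\ O(K)\ \text{ proximal steps}.\tag{3}$$

This is the baseline that we compare against.

## 4 New Multilevel Zeroth-Order Methods

SVRG, SAGA and SPIDER sample differences between iterates. We sample differences between resolutions.

Fix a ball $B(c,R)$. Interpolate $s\mapsto f_i(c+sa_i)$ piecewise linearly on $2^l$ equal subintervals of $[-R,R]$, at a cost of $2^l+1$ queries. Let $I_{i,l}(x)$ be the value of this interpolant at $s=a_i^\top(x-c)$. The multilevel model is

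$$\hat f=\frac1n\sum_{i=1}^nI_{i,0}+\sum_{l=1}^J\frac1{b_l}\sum_{i\in\mathcal I_l}(I_{i,l}-I_{i,l-1}).\tag{4}$$

The batch $\mathcal I_l$ consists of $b_l$ independent uniform indices if $b_l<n$, and of all indices if $b_l=n$.

### 4.1 ZO-MLGlobal

**Lemma 1.** Let $\kappa=LR^2/\alpha\ge2$ and $\delta\in(0,1)$. Take $J=\lceil\log_4\kappa\rceil$ and

$$b_l=\min\{n,\lceil\Lambda\kappa^216^{-l}\rceil\},\qquad \Lambda=128J^2\big(r\log(1+16\kappa)+\log(2J/\delta)\big).$$

Then (4) costs $O(n+n^{3/4}\Lambda^{1/4}\sqrt\kappa)$ queries. With probability at least $1-\delta$, we have $|\hat f-f|\le\alpha$ throughout $B(c,R)$.

**Remark 1.** Interpolating every component would cost $n\sqrt\kappa$. Sampling saves a factor of about $(n/r)^{1/4}$.

> **Algorithm 1: ZO-MLGlobal**
> 1. Set $S=\lceil\log_2(4K)\rceil$, $\theta=\epsilon/(4S)$ and $\Delta_s=2^{-s}\Delta$.
> 2. For $s=0,\dots,S-1$:
>    - Build $\hat f$ on $B(x_s,\Delta_s/\theta)$ by Lemma 1, with $\alpha=\Delta_s/4$ and failure probability $\delta/S$.
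>    - Let $x_{s+1}$ minimize $\hat f(x)+\psi(x)+\theta\sum_{j\le s}\|x-x_j\|$ over this ball.
> 3. Output $x_S$.

The minimization makes no queries, but it may take exponential time.

### 4.2 ZO-MLProx

The slopes of (4) estimate gradients. Express the projection of $x-c$ onto the span of the features in an orthonormal basis. Round each coordinate toward zero to a multiple of $\epsilon/(16L\sqrt r)$, and add $c$ back to obtain $\pi(x)$. Set $\hat v(x)=\nabla\hat f(\pi(x))$. At a knot, each interpolant uses its right slope, or its left slope at $R$.

**Lemma 2.** Let $\kappa=LR/\epsilon\ge1$. Take $J=\lceil\log_2(32\kappa)\rceil$ and

$$b_l=\min\{n,\lceil\Lambda\kappa^24^{-l}\rceil\},\qquad \Lambda=512J^2\big(r\log(1+32\sqrt r\kappa)+\log(2J/\delta)\big).$$

Then (4) costs $O(n+\sqrt{n\Lambda}\,\kappa)$ queries. With probability at least $1-\delta$, we have $\|\hat v-\nabla f\|\le\epsilon/4$ throughout $B(c,R)$.

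**Remark 2.** The bound is uniform, so one batch of queries serves every iteration.

> **Algorithm 2: ZO-MLProx**
> 1. Build $\hat v$ on $B(x_0,R)$ by Lemma 2.
> 2. For $t=0,\dots,\lceil9K\rceil$, as long as $x_t\in B(x_0,R)$:
>    - Set $x_{t+1}=\mathrm{Prox}_{\eta\psi}(x_t-\eta\hat v(x_t))$.
>    - If $\|x_{t+1}-x_t\|\le3\eta\epsilon/4$, output $x_t$ and stop.

## 5 Convergence Analysis

All results, including Lemmas 1 and 2, use the following assumptions.

**Assumption 1.** Each $f_i$ has the form (2), where $a_i$ is a known unit vector and $\phi_i'$ is $L$-Lipschitz.

**Assumption 2.** The function $\psi$ is proper, closed and convex. Moreover, $F(x_0)-\inf F\le\Delta$ and $K\ge2$.

**Definition 1.** A point $x$ is *$\epsilon$-accurate* if $\|g_\eta(x)\|\le\epsilon$. An algorithm *solves the problem* if it returns such a point with probability at least $2/3$ on every instance. Query counts are worst-case.

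### 5.1 Upper Bounds

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-accurate point. It uses $\tilde O(n+n^{3/4}r^{1/4}\sqrt K)$ function values.

**Theorem 2.** Suppose that $\{F\le F(x_0)\}\subseteq B(x_0,R)$ and $R\ge\epsilon/L$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-accurate point. It uses $\tilde O(n+\sqrt{nr}\,LR/\epsilon)$ function values, $O(K)$ proximal steps and polynomially many further arithmetic operations.

**Corollary 1.** Suppose that the features are unknown, but bounds $0<\gamma\le\|\nabla f_i(x_0)\|\le\sigma$ are known. Then Theorems 1 and 2 hold with $2nd$ additional queries. The query counts do not depend on $\gamma$ or $\sigma$.

### 5.2 Lower Bound for All Algorithms

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\Xi=(C\log(nK))^C$ and suppose that $n,d\ge\Xi$. Every randomized algorithm that solves the problem makes at least

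$$\Xi^{-1}\Big(n+\min\big\{\sqrt nK,\ n^{3/4}r^{1/4}\sqrt K\big\}\Big)$$

queries. This holds even if $\psi$ is completely known and each query returns all derivatives of a component.

**Remark 3.** Theorems 1 and 3, together with (3), determine the complexity up to logarithmic factors:

| Range | Complexity |
|---|---|
| $K\le\sqrt n$ | $n$ |
| $\sqrt n\le K\le\sqrt{nr}$ | $\sqrt nK$ |
| $K\ge\sqrt{nr}$ | $n^{3/4}r^{1/4}\sqrt K$ |

In the last range, the saving in Remark 1 is the largest possible. In particular, sampling components does not help there when $d\ge n$.

### 5.3 Lower Bound for Proximal Methods

A *proximal call* returns $\psi(x)$ and $\mathrm{Prox}_{\eta'\psi}(x)$, for any chosen $x$ and $\eta'>0$.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $P\ge1$ and $\Xi=(C\log(nKP))^C$, and suppose that $n,d\ge\Xi$. Consider a randomized algorithm that solves the problem and accesses $\psi$ only through at most $P$ proximal calls. It makes at least

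$$\Xi^{-1}(n+\sqrt nK)$$

component queries, even if each query returns all derivatives.

**Remark 4.** The theorem places no restriction on the estimator, the memory or the other computation. Thus (3) is optimal among methods with polynomially, or even quasi-polynomially, many proximal calls. For polylogarithmic $n$ and $d$, these methods need $\tilde\Theta(K)$ queries, while unrestricted algorithms need $\tilde\Theta(\sqrt K)$.

The Supplementary Materials contain the proofs.

## 6 Application to Black-Box Binary Classification

Huang et al. use sigmoid losses with $\psi(x)=\lambda_1\|x\|_1+\lambda_2\|x\|^2$. The losses are nonnegative, so we may take $R=2\sqrt{F(x_0)/\lambda_2}$. For nonzero features their gradients never vanish, so Corollary 1 applies. Algorithm 2 then needs

$$\tilde O\Big(nd+\frac{L\sqrt{nrF(x_0)/\lambda_2}}{\epsilon}\Big)$$

function values, and its proximal steps are soft thresholdings. For a fixed problem, the squared gradient mapping after $q$ queries is therefore $\tilde O(q^{-2})$. The earlier guarantees give $O(q^{-1})$. This comparison is theoretical, and we report no numerical experiments.

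## 7 Conclusions

We determined the query complexity of regularized nonconvex linear models, both for unrestricted algorithms and for methods with polynomially many proximal calls. The two complexities agree up to $K=\sqrt{nr}$ and separate polynomially afterwards.

Both lower bounds are worst-case over convex regularizers and use a specially constructed one. They do not settle the complexity for $\psi=0$ or for the elastic net. We also do not know whether the factor $\sqrt r$ in Theorem 2 is necessary.

## References

- Allen-Zhu, Z. 2018. How to make the gradients small stochastically. *NeurIPS*.
- Borwein, J., and Preiss, D. 1987. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS* 303.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.* 184.
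- Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl.* 47.
- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi, S.; Lan, G.; and Zhang, H. 2016. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.* 155.
- Giles, M. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Griewank, A., and Toint, Ph. L. 1982. On the unconstrained optimization of partially separable functions. In *Nonlinear Optimization 1981*.
- Heinrich, S. 2001. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*.
- Hollender, A., and Zampetakis, M. 2025. The computational complexity of finding stationary points in non-convex optimization. *Math. Program.*
- Huang, F.; Gu, B.; Huo, Z.; Chen, S.; and Huang, H. 2019. Faster gradient-free proximal stochastic methods for nonconvex nonsmooth optimization. *AAAI*.
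- Ji, K.; Wang, Z.; Zhou, Y.; and Liang, Y. 2019. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*.
- Ou, W.; Paudice, A.; and Wang, X. 2026. Finding stationary points in fixed dimension. arXiv:2612.42959.
- Ozarow, L., and Wyner, A. 1984. Wire-tap channel II. *AT&T Bell Lab. Tech. J.* 63.
- Peng, Y.; Tang, Z.; and Jia, W. 2026. Dense weak hiding. arXiv:2609.00045.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Vavasis, S. 1993. Black-box complexity of local minimization. *SIAM J. Optim.* 3.
- Wang, Z.; Ji, K.; Zhou, Y.; Liang, Y.; and Tarokh, V. 2019. SpiderBoost and momentum: Faster variance reduction algorithms. *NeurIPS*.
- Xia, Y., and Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhang, S., and Tang, Y. 2026. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.

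# Supplementary Materials

We first record standard facts. Let $x^+=\mathrm{Prox}_{\eta\psi}(x-\eta v)$ and $\hat g=(x-x^+)/\eta$, so that $\hat g-v\in\partial\psi(x^+)$. Smoothness and nonexpansiveness give

$$F(x^+)\le F(x)-\tfrac34\eta\|\hat g\|^2+\eta\|\hat g\|\,\|v-\nabla f(x)\|,\qquad\|\hat g-g_\eta(x)\|\le\|v-\nabla f(x)\|.\tag{5}$$

Write $\partial F=\nabla f+\partial\psi$. When $v=\nabla f(x)$, we also have

$$\mathrm{dist}(0,\partial F(x^+))\le2\|g_\eta(x)\|.\tag{6}$$

The mean of $b$ independent variables in $[-B,B]$ deviates from its expectation by more than $u$ with probability at most $2e^{-bu^2/(2B^2)}$ (Hoeffding). The same bound holds for the norm of the mean of independent centered vectors of norm at most $B$ (Pinelis 1994).

## A Proofs of the Upper Bounds

**Proof of Lemma 1.** Linear interpolation gives $|I_{i,l}-f_i|\le LR^24^{-l}/2$. The difference $I_{i,l}-I_{i,l-1}$ vanishes at the old knots and equals the old interpolation error at the new knots. It is therefore bounded by $2LR^24^{-l}$ and is $LR2^{-l}$-Lipschitz.

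Put $\bar f=n^{-1}\sum_iI_{i,J}$, so that $|\bar f-f|\le\alpha/2$. The error $\hat f-\bar f$ is $2LR$-Lipschitz. It depends only on the projection of $x-c$ onto a space of dimension at most $r$.

The projected ball has an $R/(8\kappa)$-net of size at most $(1+16\kappa)^r$. At a net point, a sampled level errs by more than $\alpha/(4J)$ with probability at most

$$2\exp\big(-b_l16^l/(128J^2\kappa^2)\big).$$

Levels with $b_l=n$ have no sampling error. By a union bound, with probability at least $1-\delta$ the error is at most $\alpha/4$ on the net. It is then at most $\alpha/2$ on the ball.

The cost is $2n+\sum_lb_l(2^l+1)$. Rounding up the batch sizes contributes $O(2^J)=O(\sqrt\kappa)$. The remaining sum is geometric on both sides of $2^l=(\Lambda\kappa^2/n)^{1/4}$, which gives the claim. ∎

**Proof of Lemma 2.** On the ball, $\pi$ takes at most $(1+32\sqrt r\kappa)^r$ values, all in the ball. Rounding changes $\nabla f$ by at most $\epsilon/16$. By the mean value theorem, $\|\nabla I_{i,J}-\nabla f_i\|\le2LR2^{-J}\le\epsilon/16$.

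The centered gradient samples at level $l$ have norm at most $2LR2^{-l}$. At a fixed point, a sampled level therefore errs by more than $\epsilon/(8J)$ with probability at most $2\exp(-b_l4^l/(512J^2\kappa^2))$. A union bound gives total error at most $\epsilon/4$. For the cost, split the sum at $2^l=\kappa\sqrt{\Lambda/n}$. ∎

**Proof of Theorem 1.** With probability at least $1-\delta$, all models are accurate. Let $F_s=F+\theta\sum_{j<s}\|\cdot-x_j\|$. We show by induction that $F_s(x_s)-\inf F_s\le\Delta_s$. This holds for $s=0$.

Outside $B(x_s,\Delta_s/\theta)$,

$$F_{s+1}(x)>\inf F_s+\Delta_s\ge F_s(x_s)=F_{s+1}(x_s).$$

Thus $F_{s+1}$ attains its infimum in the ball. The minimizer of the model has gap at most $2\alpha=\Delta_{s+1}$, which completes the induction.

The penalty in $F_S$ is $\epsilon/4$-Lipschitz. Apply (5) at $x_S$ with the exact gradient, and write $g=g_\eta(x_S)$. Then

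$$\tfrac34\|g\|^2-\tfrac\epsilon4\|g\|\le\Delta_S/\eta\le\epsilon^2/2,$$

so $\|g\|\le\epsilon$. Stage $s$ uses Lemma 1 with $\kappa=64S^2K2^{-s}\ge2$. Summing over the stages gives the query count. ∎

**Proof of Theorem 2.** Work on the event of Lemma 2. By (5), a step that does not stop decreases $F$ by at least $\frac5{12}\eta(3\epsilon/4)^2>\epsilon^2/(9L)$. The iterates therefore stay in the ball, and fewer than $9K$ such steps occur. At the stopping step, (5) gives $\|g_\eta(x_t)\|\le\epsilon$. ∎

**Proof of Corollary 1.** Central differences along the coordinates at $x_0$ cost $2nd$ queries. They estimate each $\nabla f_i(x_0)$ within $L\mu\sqrt d/2$. Normalizing gives unit vectors $\hat a_i$ within $\zeta=L\mu\sqrt d/\gamma$ of $\pm a_i$.

With these vectors, (4) models the $L$-smooth functions $f_i(c+\hat a_i\hat a_i^\top(x-c))$, which have the form (2). All balls used lie within a known distance of $x_0$, so $\|\nabla f_i\|\le G$ on them for a known $G$. On $B(c,R)$, the substitution changes values by at most $G\zeta R$ and gradients by at most $(G+LR)\zeta$. Halve the model tolerances, and choose $\mu$ so small that these errors fit in the other half. ∎

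## B Construction of the Hard Instances

We place a secret address at each node of a binary tree. Section B.1 builds a smooth function whose approximate stationary points all reveal the address of the root. Sections B.2 and B.3 turn it into a linear model.

**Notations.** Let $k$ be an integer larger than a suitable absolute constant. We write $A\lesssim B$ if $A\le k^CB$ for an absolute constant $C$. Such constants are chosen in order of appearance.

Fix $1\le J\le k/4$ and put $N=2^J$. For each level $0\le l\le J$, fix a power of two $h_l\ge1$ and an integer $D_l$ with

$$h_l^2\le2^l,\qquad k^2\le D_l\le r/k^5,\qquad h_l\sqrt{D_l}\le k2^l.\tag{7}$$

Let $\varsigma(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, and $\varsigma(1-\varsigma)\le\varsigma'\le2$.

### B.1 A Landscape That Reveals the Root

**Addresses.** Take a complete binary tree with leaves at level $0$ and root at level $J$. For a node $v$, write $l(v)$ for its level, $v'$ for its parent and $\mathrm{ch}(v)$ for its set of children. Let $\mathcal B_v$ consist of the left siblings of $v$ and of its ancestors.

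The variables are a *clock* $t\in\mathbb R$ and $2J+1$ *registers* in $\mathbb R^k$, collected in $u$. At each level, the left children share one register and the right children share another. The root has its own. Write $u_v$ for the register of $v$.

Number the users of a register of level $l$ from left to right by $q=0,1,\dots$. The $q$th user $v$ has offset $c_v=q2^l$. Its *cells* are the $M_l=2^l/h_l$ intervals of length $h_l$ that tile $[c_v,c_v+2^l)$. An *address* of $v$ is a vector of $k$ cell centers. A leaf has only one address.

Give each node a secret address $p_v$. With $l=l(v)$ and $\rho_l=2k2^l$, define a bump and a truncated cone:

$$\lambda_v=\varsigma\Big(2-\frac{16\|u_v-p_v\|}{h_l}\Big),\qquad\Gamma_v=4\rho_l-\int_0^{\|u_v-p_v\|}\varsigma(16s)\,\varsigma(3\rho_l-s)\,ds.$$

Both are nonincreasing in $\|u_v-p_v\|$, and $\rho_l\le\Gamma_v\le4\rho_l$. For a set of nodes, put $\Pi(\mathcal S)=\prod_{w\in\mathcal S}\lambda_w$.

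**Phases.** Visit the nodes in post-order, starting at $t=0$. Each node $v$ receives three consecutive time intervals, called phases, each of length $8\cdot2^{l(v)}$.

| Phase $j$ | Present set $\mathcal S_j$ | Read set $\mathcal R_j$ | Phases absorbed by $j$ |
|---|---|---|---|
| $(v,1)$ | $\mathcal B_v\cup\mathrm{ch}(v)\cup\{v\}$ | $\mathcal B_v\cup\mathrm{ch}(v)$ | $(w,3)$ for $w\in\mathrm{ch}(v)$ |
| $(v,2)$ | $\mathcal B_v\cup\mathrm{ch}(v)\cup\{v\}$ | $\mathcal B_v\cup\{v\}$ | $(v,1)$ |
| $(v,3)$ | $\mathcal B_v\cup\{v\}$ | $\mathcal B_v\cup\{v\}$ | $(v,2)$ |

We also number the phases $j=1,2,\dots$ in order. Phase $j$ has level $l_j$, starting time $t_j$ and local time $s_j=(t-t_j)/2^{l_j}$. Since $l_{j+1}\le l_j+1$, the inequality $s_{j+1}\ge-1$ implies $s_j\ge6$. For the last phase, put $s_{j+1}=s_j-8$.

Set $\mathcal S_0=\emptyset$, $\mathcal G_j=\mathcal S_{j-1}\cap\mathcal S_j$ and $\mathcal Z_j=\mathcal S_{j-1}\triangle\mathcal S_j$. The present set just before $(v,1)$ is $\mathcal B_v\cup\mathrm{ch}(v)$. Hence $\mathcal Z_j$ equals $\{v\}$, $\emptyset$ and $\mathrm{ch}(v)$ in the three phases of $v$.

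Define

$$\beta_0=1-\varsigma(s_1),\qquad\beta_j=\varsigma(s_j)-\varsigma(s_{j+1}),\qquad\omega_j=\frac{\varsigma(s_j+1)\,\varsigma(3-s_j)}{64k}.$$

Write $i\to j$ if $j$ absorbs $i$, and define recursively $e_j=2\int_{\mathbb R}\beta_j+\sum_{i\to j}e_i$. Summing over a subtree gives $e_j\le60(l_j+1)2^{l_j}$. Let $W_0(t)=2\int_0^t\beta_0$, and for $j\ge1$ let

$$W_j(t)=2\int_{-\infty}^t\beta_j+\varsigma(s_j-3)\sum_{i\to j}e_i-\varsigma(s_{j^+}-3)\,e_j.$$

Here $j\to j^+$, and the last summand is omitted for the last phase. Thus $W_j\ge0$ grows during phase $j$ and is later handed over to $W_{j^+}$.

Each register of level $l$ has a *switch* and a moving center:

$$\tau(t)=\sum_v\big[\varsigma(s_{(v,1)}-4)-\varsigma(s_{(v',2)}-4)\big],\qquad c(t)=2^l\sum_v\varsigma(s_{(v',3)}-4).$$

The sums run over its users, and expressions containing $v'$ are omitted for the root. The register is *on* if $\tau=1$ and *off* if $\tau=0$.

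**The landscape.** Let $\Upsilon(s)=\int_0^s\varsigma$. Let $U$ be the sum of $\Upsilon(\|u_\circ-c(t)\mathbf 1\|-\rho_l)$ over all registers $u_\circ$, each with its own level and center. Define

$$H=t-W_0+U-\sum_{j\ge1}W_j\Pi(\mathcal S_j)-\sum_{j\ge1}\omega_j\Pi(\mathcal G_j)\sum_{w\in\mathcal Z_j}\Gamma_w.\tag{8}$$

The summands of the first sum are *weight terms*, and they *read* the nodes of $\mathcal R_j$. The summands of the second sum with $\mathcal Z_j\ne\emptyset$ are *steering terms*, and they read the nodes of $\mathcal G_j$.

A term is *live* when its time factor is nonzero. Weight term $j$ is live only between $s_j=0$ and $s_{j^+}=4$. Steering term $j$ is live only for $-1<s_j<3$. Comparing these intervals with the table gives four properties.

- **(S1)** Live terms involve $v$ only between $s_{(v,1)}=-1$ and $s_{(v',3)}=4$, with no upper limit for the root. These periods are disjoint for the users of one register, and $c(t)=c_v$ during the period of $v$. While a center moves, its register is off and occurs only in $U$.
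- **(S2)** Every node read by a live term has its register on. While $\omega_j>0$, the registers of $\mathcal Z_j$ are off.
- **(S3)** At most $J+6$ terms are live at once. A term of phase $j$ involves only levels at least $l_j-1$. A node that it involves but does not read is a leaf, has its parent read, or has both children read.
- **(S4)** During the phases of $v$, every $w\in\mathcal B_v$ satisfies $W_{(w,3)}\ge2^{l(w)}$ and $\mathcal S_{(w,3)}\subseteq\mathcal B_v$.

**Lemma 3.** There is $\delta_0=k^{-C}$ with the following property. Suppose that, at some point:

- $|\partial_tH|\le\delta_0$;
- the gradient in each register of level $l$ has norm at most $\delta_02^l/h_l$;
- the gradient in each register that is off has norm at most $\delta_0$.

Then $\lambda_{\rm root}>0$ at that point.

**Proof.** Let $w$ occur in a live term, with $u_w\ne p_w$. Differentiate $H$ in the unit direction of $u_w-p_w$. By (S1), every term contributes a nonnegative amount. So does $U$: since $\|p_w-c_w\mathbf 1\|\le\rho_{l(w)}/2$, its gradient in $u_w$ is zero or has cosine at least $1/2$ with this direction. Each contribution is therefore at most the assumed gradient bound. We draw two consequences.

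*(a) Products are nearly binary.* Call $w\in\mathcal S$ *pinned in $\mathcal S$* if some term equals $-A\,\Pi(\mathcal S')$, where $w\in\mathcal S'\subseteq\mathcal S$ and $A\ge2^{l(w)}/32$ does not depend on $u_w$. Since $\|\nabla\lambda_w\|\ge\lambda_w(1-\lambda_w)/h_{l(w)}$, a pinned node satisfies

$$\Pi(\mathcal S)(1-\lambda_w)\le\Pi(\mathcal S')(1-\lambda_w)\le32\delta_0.$$

This also holds if $u_w=p_w$. Now $1-\Pi(\mathcal S)\le\sum_{w\in\mathcal S}(1-\lambda_w)$. Hence, if $|\mathcal S|\le k$ and all its members are pinned, $\Pi(\mathcal S)$ is within $64k\delta_0$ of $0$ or $1$.

*(b) Steered registers are at their addresses.* If $s_j\in[0,2]$ and $\Pi(\mathcal G_j)\ge1/2$, then $\lambda_w=1$ for all $w\in\mathcal Z_j$. Otherwise $\|u_w-p_w\|>1/16$. If this distance is at most $3\rho_{l(w)}-1$, the steering term contributes at least $1/(128k)$. If it is larger, $U$ contributes at least $1/2$. Both exceed $\delta_0$, although the register is off by (S2).

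We now examine the clock. At most one steering term is live, and its time derivative is at most $1/4$ in absolute value. By (S1), $|\partial_tU|\lesssim\delta_0$. Thus, up to an error of at most $1/3$, the derivative $\partial_tH$ equals

$$1-2\sum_{j\ge0}\beta_j\Pi(\mathcal S_j)-\sum_j\sum_{i\to j}\frac{e_i\,\varsigma'(s_j-3)}{2^{l_j}}\big(\Pi(\mathcal S_j)-\Pi(\mathcal S_i)\big).\tag{9}$$

The coefficients in the double sum are nonnegative and $\lesssim1$. They vanish unless $s_j\in[3,4]$.

Suppose that $\lambda_{\rm root}=0$. Then (9) equals $-1$ for $t\le0$ and equals $1$ after the last phase. Otherwise, $t$ lies in a phase $j$ of some node $v$, and there are two cases.

*Case $s_j\in[0,2]$.* Here (9) equals $1-2\beta_{j-1}\Pi(\mathcal S_{j-1})-2\beta_j\Pi(\mathcal S_j)$, with $\beta_{j-1}+\beta_j=1$.

The members of $\mathcal B_v$ are pinned in $\mathcal G_j$ by (S4). If $\mathcal G_j=\mathcal S_{j-1}$, weight term $j-1$ pins the other members. If not, then $j=(v,3)$ with $v$ internal, and the steering term pins $v$. So (a) applies to $\mathcal G_j$.

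If $\Pi(\mathcal G_j)$ is near $0$, then so are $\Pi(\mathcal S_{j-1})$ and $\Pi(\mathcal S_j)$. If it is near $1$, both equal it by (b).

*Case $s_j\in[2,8]$.* Here $\beta_j=1$ and $W_j\ge2^{l_j}$. Together with (S4), this pins all of $\mathcal S_j$. If $\Pi(\mathcal S_j)$ is near $0$, then (9) is at least $1-k^C\delta_0$. If it is near $1$, then (9) is at most $-1+k^C\delta_0$.

In every case, (9) has absolute value at least $1-k^C\delta_0$. For small enough $\delta_0$, this contradicts $|\partial_tH|\le\delta_0$. ∎

### B.2 Storing the Secrets in Univariate Functions

**Tables.** Each node has a table holding a word of $5k^2$ bits for every pair of a register coordinate and a cell. The *content* of an address is the XOR of its $k$ words. The address is *valid* if its content begins with $2k^2$ zeros.

The rest of the content is the *message*. It has three fields of $k^2$ bits: a share $X_v$, and an address for each child. Since $M_l$ is a power of two, every field decodes to an address once surplus bits are dropped.

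The tables are *consistent* if the following hold for every $v$:

- $p_v$ is its only valid address;
- if $v$ is internal, its message lists the secret addresses of its children;
- if $v$ is internal, the XOR of its children's shares decodes to $p_v$.

By (S3), each term of (8) is then determined by the addresses and messages of the nodes it reads.

**Codes.** For every large $D$, there are disjoint sets $\mathcal C_0,\mathcal C_1\subseteq\{\pm1\}^D$ with two properties. Distinct words of their union differ in more than $D/20$ positions. Also, any $\lfloor D/20\rfloor$ positions of a uniform word of either set are uniform.

To see this, choose a random subspace $\mathcal C\subseteq\mathbb F_2^D$ of dimension $\lfloor D/2\rfloor$ and a random hyperplane $\mathcal C_0$ in it. At most $2^{0.29D}$ vectors have weight at most $D/20$. By a union bound, for some choice neither $\mathcal C$ nor $\mathcal C_0^\perp$ contains a nonzero one. Take $\mathcal C_1=\mathcal C\setminus\mathcal C_0$, and pass to signs.

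**Tracks.** A *track* consists of a register, one of its coordinates $z$, and a bit position in the words. There are at most $5k^4$ tracks. For a track of level $l$, abbreviate $h=h_l$ and $D=D_l$.

Each cell center $o$, over all users of the register, carries one bit $b$ on this track. Encode that bit by a codeword $\sigma_o\in\mathcal C_b$. Give the track a new variable $y\in[-h,h]^D$, and put $\bar y=y/(h\sqrt D)$. The track is *engaged* if its register is on and $|z-o|\le h/8$ for some $o$.

Fix $\varphi\in C^\infty(\mathbb R)$, supported in $[-3/8,3/8]$, with $\varphi(s)=s$ on $[-1/4,1/4]$. Let $\nu_0=16\max\{\|\varphi'\|_\infty,\|\varphi''\|_\infty\}\ge16$. For $b\in\{0,1\}$, define

$$\chi_b(\bar y)=\sum_{\sigma\in\mathcal C_b}\varsigma\big(2-20\|\nu_0\bar y-\sigma/\sqrt D\|\big).$$

The bumps in $\chi_0$ and $\chi_1$ have pairwise disjoint supports. Their first two derivatives are therefore bounded independently of $D$.

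**A version of $H$ without secrets.** Replace each term of (8) by a sum over guesses. A guess assigns to every node that the term reads an address and $k$ words with valid content. The corresponding summand is the product of:

- the term, computed from the guessed addresses and messages;
- the factors $\chi_b(\bar y)$ over all tracks of the registers read, where $b$ is the guessed bit.

Call the resulting function $\widehat H$. It does not depend on the secrets or the tables.

Different guesses for one term have disjoint supports. Each summand has an amplitude, either $W_j$ or $\omega_j\sum\Gamma_w$, of size $\lesssim2^{l_j}$ and with first and second derivatives $\lesssim1$. It has $\lesssim1$ other factors. These lie in $[0,1]$ and have bounded first and second derivatives in the variables $u_w/h_{l(w)}$ and $\bar y$. Define

$$\mathcal L=\max_l\frac{2^l}{h_l^2},\qquad Q(t,u,y)=\mathcal L\Big(t^2+\|u\|^2+\sum_{\rm tracks}\frac{\|y\|^2}D\Big).$$

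The product rule and (S3) give, for every direction $\xi$ and every track of level $l$,

$$|\xi^\top\nabla^2\widehat H\,\xi|\lesssim Q(\xi),\qquad\|\nabla^2_{\bar y}\widehat H\|\le E:=k^C2^l.\tag{10}$$

Locally, $\widehat H$ does not depend on the variable $y$ of a track that is not engaged. This follows from (S2).

**Reading the tables.** For each track, let $\Phi_i(z)=\sum_o\sigma_{o,i}\,\varphi((z-o)/h)$ and $\nu(t)=\nu_0D^{(1-\tau(t))/2}$. Define

$$V(t,z,y)=\frac ED\sum_{i=1}^D\Big[\frac{\nu(t)y_i^2}{2h^2}-\frac{\Phi_i(z+y_i)-\Phi_i(z-y_i)}2\Big].\tag{11}$$

By (7), $\log D\lesssim1$ and

$$|\nu'|\lesssim\nu2^{-l}\lesssim1/h,\qquad|\nu''|\lesssim1/h^2.\tag{12}$$

The function $V$ is $\frac{15}{16}E\nu$-strongly convex in $\bar y$. Its minimizer satisfies $|y_i^*|\le h/16$. If the track is engaged at $o$, then $\varphi$ is linear on the relevant range, so

$$\nu_0\bar y^*=\sigma_o/\sqrt D.\tag{13}$$

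The minimum $V^*(t,z)$ does not depend on the codewords. Indeed, $[z-h/16,z+h/16]$ meets the support of at most one bump of $\Phi_i$. Changing the sign of that bump amounts to replacing $y_i$ by $-y_i$.

Let $\iota$ be the convex indicator of the boxes for the variables $y$. The hard objective is

$$F=\widehat H+\sum_{\rm tracks}(V-V^*)+\iota.\tag{14}$$

**Lemma 4.** There is $\epsilon_0=k^{-C}$ such that, for consistent tables, $\mathrm{dist}(0,\partial F)\le2\epsilon_0$ implies $\|u_{\rm root}-p_{\rm root}\|<h_J/8$.

**Proof.** Fix all variables except the $y$ of one track. By (10), $V+\widehat H$ is $E\nu/2$-strongly convex in $\bar y$.

Moreover, $\nabla_y\widehat H=0$ at $y^*$. This is immediate if the track is not engaged. If it is engaged, (13) shows that $\chi_0$ and $\chi_1$ are constant near $\bar y^*$. Hence $y^*$ also minimizes $V+\widehat H$, and

$$\|\bar y-\bar y^*\|\le\frac{4\epsilon_0h\sqrt D}{E\nu}\le\frac{4k\epsilon_0}{\nu_0}.\tag{15}$$

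For small $\epsilon_0$, every engaged track thus has $\chi_b=1$ for its stored bit $b$, and $\chi_{1-b}=0$. Only guesses that match the tables survive. By consistency, $\widehat H(\cdot,\cdot,y)=H$ near the given $(t,u)$.

By Danskin's theorem, $\nabla V^*=\nabla_{(t,z)}V(t,z,y^*)$. Equations (11), (12) and (15) then give

$$|\partial_z(V-V^*)|\lesssim\frac Eh\|\bar y-\bar y^*\|\lesssim\frac{\epsilon_0\sqrt D}\nu,\qquad|\partial_t(V-V^*)|\le E|\nu'|\,\|\bar y-\bar y^*\|\lesssim\epsilon_0.$$

The first bound is always $\lesssim\epsilon_02^l/h$. It is $\lesssim\epsilon_0$ when the register is off, since then $\nu=\nu_0\sqrt D$. There are $\lesssim1$ tracks, so Lemma 3 applies once $\epsilon_0$ is small enough. ∎

### B.3 Splitting into Components and a Regularizer

**Lemma 5.** For arbitrary tables, (14) is a linear model in $\mathbb R^d$ with $n$ components. Its features and regularizer do not depend on the tables. With $x_0=0$, its parameters satisfy

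$$1\le L_0\lesssim\max_l\sqrt{\frac n{D_l}}\,\frac{2^l}{h_l^2},\qquad\Delta_0\lesssim N.$$

**Proof.** There are at most $6k^4\max_lD_l\le r/4$ variables. Any remaining coordinates of $\mathbb R^d$ are unused.

*The regularizer.* Put $\psi=\psi_1+\psi_2$, where

$$\psi_1=\widehat H+k^CQ,\qquad\psi_2=\sum_{\rm tracks}\Big(\frac{E\nu(t)}2\|\bar y\|^2-V^*\Big)+k^CQ+\iota.$$

For large $C$, the function $\psi_1$ is convex by (10). On the boxes, $\|\bar y\|\le1$. So (12) bounds the Hessian of $E\nu\|\bar y\|^2/2$ from below by $-k^{O(1)}Q$.

Also, $-V^*=\max_y(-V)$, and the Hessian of $V$ in $(t,z)$ has norm $\lesssim E/h^2\lesssim\mathcal L$ on the boxes. Adding $k^{O(1)}Q$ thus makes $-V^*$ a maximum of convex functions. Hence $\psi_2$ is convex for large $C$.

*The components.* The remainder $f=F-\psi$ consists of the $\Phi$ terms in (11) and the quadratic $-2k^CQ$.

For each track, let $\varrho$ be the largest even integer such that $m=(200\varrho)^2$ satisfies $2Dm\le n/(10k^4)$. By (7), $\varrho\ge2$ and $Dm\gtrsim n$. For each pair $(o,i)$, choose a *group* of signs $\xi_{o,i,1},\dots,\xi_{o,i,m}$ with sum $\varrho\sigma_{o,i}$. For $i\le D$ and $a\le m$, create the two components

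$$\mp\frac{nE}{2D\varrho}\sum_o\xi_{o,i,a}\,\varphi\Big(\frac{z\pm y_i-o}h\Big).\tag{16}$$

Each is a function of one linear form. Its smoothness constant is $\lesssim nE/(D\varrho h^2)\lesssim\sqrt{n/D}\,2^l/h^2$. There are at most $n/2$ such components in total, and their sum divided by $n$ equals the $\Phi$ terms.

Write $2k^CQ=\sum_jq_jx_j^2$, where $\bar q=\sum_jq_j\lesssim\mathcal L$. Split $-nq_jx_j^2$ into $\lceil nq_j/(4\bar q)\rceil$ equal components. This uses at most $n/2$ components, each $8\bar q$-smooth. Set the unused components to zero.

*The gap.* We have $0\le V-V^*$, $U\ge0$ and $t-W_0\ge-2$. The live terms have total size $\lesssim N$, so $F\ge-k^CN$. At the origin, $U=V=0$ and $|V^*|\lesssim N$. Thus $F(0)\lesssim N$. ∎

## C Proofs of the Lower Bounds

Draw an instance as follows.

1. Choose the secret addresses independently and uniformly.
2. Choose the shares of each pair of siblings uniformly, subject to their XOR encoding the parent's address. Set unused fields to zero.
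3. Choose each table uniformly, subject to the required content at its secret address.
4. Choose the codewords and sign groups independently and uniformly, subject to their constraints.

The content of any wrong address is uniform. There are fewer than $2N$ nodes, each with at most $2^{k^2}$ addresses. The tables are therefore consistent except with probability $2N2^{-k^2}$.

Suppose that they are consistent and that $x$ is $\epsilon_0$-accurate. By (6), Lemma 4 applies to $x^+$. Since $\|x-x^+\|\le\epsilon_0/2<1/8$, rounding the root register of $x$ to cell centers gives $p_{\rm root}$.

### C.1 The Cost of One Word

**Lemma 6.** Any $q$ adaptive component queries can be simulated exactly by reading words of the tables. Except with probability $1/100$, the simulation reads $\lesssim q/n$ words.

**Proof.** A query to (16), with all its derivatives, reveals at most one sign. The other components are known. By exchangeability, the distinct signs requested from a group may be generated in order, by sampling without replacement.

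Let $\mu_\pm$ be the laws of the first $m/4$ draws when $\sigma_{o,i}=\pm1$. At each draw, the two conditional probabilities of $+1$ lie in $[1/5,4/5]$ and differ by at most $4\varrho/(3m)$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $12\varrho^2/m^2$. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(\mu_+,\mu_-)\le\sqrt{3\varrho^2/(2m)}<1/100.$$

Hence $\mu_\pm=0.99\mu+0.01\mu'_\pm$ for some probability laws $\mu$ and $\mu'_\pm$.

Declare each group *leaky* independently with probability $1/100$. For a group that is not leaky, generate the first $m/4$ draws from $\mu$. For a leaky group, use $\mu'_\pm$. Generate later draws from their conditional law. The simulation needs $\sigma_{o,i}$ only if the group is leaky or receives more than $m/4$ requests.

For each cell of a track, the first $\lfloor D/20\rfloor$ needed entries of $\sigma_o$ are fair coins, whichever bit is stored. If more are needed, read the word containing that bit and continue from the conditional law. This simulation is exact.

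There are at most $5k^4N$ pairs of a track and a cell, and $D\ge k^2$. By Hoeffding's inequality, with probability at least $0.99$ no pair has more than $D/40$ leaky groups. On that event, a pair causes a read only after receiving more than $(D/40)(m/4)\gtrsim n$ queries. ∎

### C.2 Two Reductions

*Rescaling.* Let $K_0=L_0\Delta_0/\epsilon_0^2\le K$. Replace $F(x)$ by $aF(bx)$, where $ab=\epsilon/\epsilon_0$ and $ab^2=L/L_0$. The new components are $L$-smooth, and the new gap is at most $\Delta K_0/K\le\Delta$. Its $\epsilon$-accurate points correspond to the $\epsilon_0$-accurate points of $F$. It therefore suffices to arrange $K_0\le K$.

*The additive term $n$.* Take $\psi=L\|x\|^2/2$. Let one uniformly chosen component be $\pm n\sqrt{2L\Delta}\,x_1$, with a uniform sign, and let the others be zero. The gap is $\Delta$, and $g_\eta(x)=\frac23(Lx\pm\sqrt{2L\Delta}\,e_1)$, where $e_1$ is the first basis vector. Since $K\ge2$, no point is $\epsilon$-accurate for both signs. With $q$ queries, the success probability is at most $1/2+q/n$. Hence $q\ge n/6$ in both theorems.

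### C.3 Proof of Theorem 3

Let $k=\lceil C_0\log(nK)\rceil$ for a large constant $C_0$. The hypothesis ensures $r\ge k^7$. Choose

$$h_l=1,\qquad D_l=k^2\min\{4^l,\lfloor r/k^7\rfloor\}.$$

Then (7) holds and $M_l=2^l$. Lemmas 4 and 5 give $K_0\le k^{C_1}\sqrt nN\max\{1,N/\sqrt r\}$ for an absolute constant $C_1$. Put

$$N_*=k^{-C_1}\min\big\{K/\sqrt n,\ (r/n)^{1/4}\sqrt K\big\}.$$

If $N_*<8k$, the bound $n/6$ proves the theorem. Otherwise, let $N$ be the largest power of two not exceeding $N_*$. Then $N\ge4k$, $J\le k/4$ and $K_0\le K$. It remains to show that $q\gtrsim nN$ queries are needed.

Simulate the algorithm by Lemma 6. At the end, also read the $k$ words at the root address obtained by rounding its output. Call a node *opened* once all $k$ words at its secret address have been read. On consistent tables, a successful run opens the root.

Call a node *early* if it is opened while its parent is unopened. An opened root is early. Call an internal node of level $l$ *bad* if it is early and, at the moment it is opened:

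- at most one of its children is opened;
- at most $M_l/2$ words of its table have been read.

**Claim.** Each internal node $v$ is bad with probability at most $2^{-k}$.

The address $p_v$ influences only the table of $v$, the message of its parent and the shares of its children. Consider a modified experiment. In it, the tables of $v$ and its parent are unconstrained and uniform, and the two children's shares are independent and uniform. All tables are then independent of $p_v$.

Stop both experiments just before the first read that would open $v$, its parent or its second child. The words seen in an unopened table are uniform whatever its message is, because one word of its XOR constraint is unread. One share alone is also uniform. Thus the addresses and the stopped transcript have the same joint law in both experiments. Together with the next requested word, they determine whether $v$ is bad.

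Now run the modified experiment without stopping. The positions of the first $M_l/2$ words read from the table of $v$ are independent of $p_v$. They cover at most half of the cells in each coordinate. They therefore contain all $k$ words at $p_v$ with probability at most $2^{-k}$. This proves the claim.

Suppose that no node is bad. An early internal node of level $l$ then has more than $2^{l-1}$ words of its own table read, or has two early children. By induction on $l$, at least $2^{l-1}$ words are read in the subtree of every early node. Opening the root thus requires at least $N/2$ words.

The exceptional events have total probability at most $2N2^{-k^2}+1/100+N2^{-k}<2/3$. Hence some successful run avoids all of them. In that run,

$$N/2\le k+k^Cq/n.$$

Since $N\ge4k$, we obtain $q\gtrsim nN\gtrsim\min\{\sqrt nK,n^{3/4}r^{1/4}\sqrt K\}$. ∎

### C.4 Proof of Theorem 4

Let $k=\lceil C_0\log(nKP)\rceil$, and choose

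$$h_l=2^{\lfloor l/2\rfloor},\qquad D_l=k^2.$$

Then (7) holds, $\mathcal L\le2$, and $M_l\ge2$ for $l\ge1$. Now $K_0\le k^{C_1}\sqrt nN$. If $K/(k^{C_1}\sqrt n)<2$, the bound $n/6$ suffices. Otherwise, let $N$ be the largest power of two not exceeding this ratio.

**Moving the internal secrets into $\psi$.** The leaves keep their tables. Set the tables of internal nodes to zero. Give each internal node $v$ a *lookup*, which returns its message on input $p_v$ and rejects every other address.

In the definition of $\widehat H$, a guess for an internal node is now an accepted address with its message, and it carries no factors $\chi_b$. Consistency refers to these lookups. The proofs of (10) and Lemmas 4–6 are unchanged. The function $\psi_1$ now depends on the lookups, while $\psi_2$ is still known.

**A proximal call can be simulated exactly with $\lesssim N$ lookups.** A ball of radius $1/4$ meets the bump of at most one address of each node. Thus at most $N$ lookups determine $\psi$ and $\nabla\psi_1$ throughout such a ball.

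We ignore the unused coordinates, on which the proximal operator is the identity. With the present parameters, $k^{-C}I\preceq\nabla^2\psi_1\preceq k^CI$. Let $\bar x$ be the requested proximal point, and let $x^\circ$ be the point that would be returned if all lookups rejected. The latter is known. The gradients of the two versions of $\psi_1$ differ by $\lesssim N$, so strong convexity gives $\|x^\circ-\bar x\|\lesssim N$.

Run the proximal gradient method from $x^\circ$, with smooth part $\psi_1$ and known part $\psi_2+\|\cdot-x\|^2/(2\eta')$. For every $\eta'>0$, each step contracts the distance to $\bar x$ by a factor $1-k^{-O(1)}$. After $\lesssim1$ steps, the distance is at most $1/8$. At most $N$ further lookups determine the proximal objective on a ball containing $\bar x$, and hence determine $\bar x$ exactly.

**Every leaf must be read.** Add a final lookup at the root address obtained from the output. The total number of lookups is $\lesssim PN$. An internal node is now *opened* when its secret address is looked up. It is *bad* if this happens while its parent, if any, and at least one child are unopened.

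Fix an internal node $v$. Consider the modified experiment in which the lookups of $v$ and its parent always reject, and the children's shares are independent and uniform. As in Section C.3, the two experiments agree in law until just before $v$, its parent or its second child is opened.

In the modified experiment, every request is independent of $p_v$. Each lookup therefore equals $p_v$ with probability at most $M_{l(v)}^{-k}\le2^{-k}$. So some node is bad with probability at most $k^CPN^22^{-k}$, which is below $1/100$ for large $C_0$.

If no node is bad, every early internal node has two early children. Opening the root then requires opening all $N$ leaves, and so reading at least $N$ words. A successful run on which no node is bad and Lemma 6 holds has positive probability. Therefore $q\gtrsim nN\gtrsim\sqrt nK$. ∎
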